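# On the Curvature Term in Second Order Necessary Conditions for a Minimum

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask for which continuous sublinear functions $g$ on a Banach space $Y$ the second order necessary condition for a minimum of $g(F(x))$ on a set holds without a curvature term. It does for polyhedral norms. We prove that if $Y$ is not Asplund or not $c_0$-saturated, then for every $g$ with $g(y)+g(-y)\ge c\|y\|$, $c>0$, the condition fails in some problem on a half-line. The reason is that any such $g$ has positive one-sided lower curvature at some point and in some direction, which strengthens Fonf's theorem on polyhedral spaces. The same conclusion holds in Leung's $c_0$-saturated Orlicz space. It also holds for every strictly convex norm in dimension at least three, but not for all such norms in the plane.

*Keywords:* Second order condition, envelope-like effect, sublinear function, polyhedral Banach space.

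*2020 Mathematics Subject Classification:* 49K27, 46B20, 52A41.

## 1. Introduction

The subject of this paper is the problem studied by Ioffe in [8]:

$$\text{minimize } J(x)=g(F(x)),\quad \text{s.t. } x\in U\subset X. \tag{1}$$

Here $g$ is a continuous sublinear function on a Banach space $Y$, and $F$ is a smooth mapping from a Banach space $X$ into $Y$. Let $\bar x$ be a local solution and $\bar y=F(\bar x)$. Theorem 3.3 of [8] asserts that

$$\max_{y^*\in\partial g(\bar y)}\langle y^*,F''(\bar x)(h,h)+2F'(\bar x)v\rangle\ge 0 \tag{2}$$

for every critical direction $h$ and every second order tangent vector $v$ along $h$.

This is correct if $\bar y=0$, which is the case needed for the programming problem in [8]. In general it is not. If $g$ is the Euclidean norm in $\mathbb R^2$, $U=\mathbb R$ and $F(x)=(\cos x,\sin x)$, then $J$ is constant, while the left side of (2) equals $-1$ for $h=1$. The missing term is the curvature of $g$, responsible for Kawasaki's "envelope-like effect" [9].

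So *for which $g$ is (2) a necessary condition, and which spaces carry such a $g$?* Polyhedral norms qualify, that is, norms whose balls have polytopes as all finite dimensional sections. But the class is larger. We shall see that, for problems with polyhedral $U$, it even contains a strictly convex norm in the plane.

Recall that $Y$ is *$c_0$-saturated* if every infinite dimensional closed subspace of $Y$ contains an isomorphic copy of $c_0$. Our main result implies that if $Y$ is not Asplund or not $c_0$-saturated, then for *every* equivalent norm there are $y$ and $d$ with

$$\|y\|=1,\qquad 1+t^2\le\|y+td\|\le 1+o(t)\quad\text{for small } t\ge0.$$

As a result, (2) fails in a problem with $U=[0,\infty)$. No renorming can therefore remove the curvature term in an infinite dimensional reflexive space, in $\ell_1$, in $L_1[0,1]$ or in $C[0,1]$.

There are many formulas for the curvature term, and many conditions under which it vanishes on all or on a dense set of critical directions. We refer to Bonnans and Shapiro [2], Christof and Wachsmuth [3], Cominetti [4] and Penot [13]. I am not aware of results showing that the term is forced by the space. The closest earlier work belongs to Banach space theory. Fonf proved that a space with a polyhedral norm is Asplund and $c_0$-saturated [5]. He also proved that the dual ball of an infinite dimensional separable space without $c_0$ has uncountably many weak* exposed points [6]. Leung [11] found a $c_0$-saturated Orlicz space with separable dual and no equivalent polyhedral norm. These results give no lower bound on curvature. Our theorem replaces polyhedrality in [5], and in Leung's example, by the much weaker assumption of vanishing lower curvature.

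Section 2 collects known facts. Section 3 reduces the question to a property of $g$ which we call flatness. Section 4 describes the local structure of flat convex functions. The main theorem is stated and proved in Section 5. Section 6 gives an application to mathematical programming and lists two questions that remain open.

## 2. Preliminaries

All spaces are real. Let $f$ be a convex Lipschitz function on a Banach space. Its directional derivative $f'(y;d)=\max\{\langle y^*,d\rangle: y^*\in\partial f(y)\}$ is upper semicontinuous in $(y,d)$, and Lipschitz in $d$ uniformly in $y$. The *lower* and *upper curvatures* $\kappa_f^-(y,d)$ and $\kappa_f^+(y,d)$ are the lower and upper limits, as $t\downarrow0$, of

$$\Delta(t)=t^{-2}\big(f(y+td)-f(y)-tf'(y;d)\big)\ge0 .$$

As in [8], $T(U,\bar x)$ is the set of $h$ such that $d(\bar x+t_mh,U)=o(t_m)$ for some $t_m\downarrow0$. Likewise, $T^2(U,\bar x;h)$ is the set of $v$ such that $d(\bar x+t_mh+t_m^2v,U)=o(t_m^2)$ for some $t_m\downarrow0$.

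**Proposition 2.1.** *Let $\varphi$ be convex and Lipschitz on $Y\times\mathbb R$, let $C\subset Y\times\mathbb R$ be compact, and let $\varepsilon>0$. Then there is a weak neighborhood $V$ of zero in $Y$ such that $\varphi(z+\lambda h,\lambda)\ge\varphi(z,\lambda)-\varepsilon$ for all $(z,\lambda)\in C$ and $h\in V$.*

Indeed, the maximum of finitely many continuous affine minorants approximates $\varphi$ on $C$ to within $\varepsilon/2$, and it is enough to take $V$ on which their linear parts are small.

**Proposition 2.2.**

(a) (Bessaga and Pełczyński [1]) *If the finite subsums of a series $\sum e_i$ in $Y$ form a bounded set and $\|e_i\|\not\to0$, then $Y$ contains a copy of $c_0$.*

(b) (Rodé [15], Godefroy [7]) *Suppose the dual unit ball contains a norm separable set $B$ such that every $y$ satisfies $\langle y^*,y\rangle=\|y\|$ for some $y^*\in B$. Then $Y^*$ is separable.*

(c) (see [14]) *$Y$ is Asplund if and only if all its separable subspaces have separable duals.*

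## 3. Basic model – the curvature term

We assume that

(H$_1$) $g$ is continuous and sublinear;

(H$_2$) $F$ is continuously differentiable near $\bar x$ and twice Fréchet differentiable at $\bar x$.

The critical cone is $K_c=\{h\in T(U,\bar x): g'(\bar y;F'(\bar x)h)\le0\}$. We call $U$ *polyhedral* if it is an intersection of finitely many closed half-spaces. The first proposition is of a familiar kind (cf. [2, 9, 13]).

**Proposition 3.1.** *Let $\bar x$ be a local solution of (1), $h\in K_c$ and $v\in T^2(U,\bar x;h)$. Set $d=F'(\bar x)h$ and $w=F'(\bar x)v+\frac12F''(\bar x)(h,h)$. Then*

$$g'(\bar y;w)+\kappa_g^+(\bar y,d)\ge0 .$$

*If $U$ is polyhedral, $\kappa_g^+$ can be replaced by $\kappa_g^-$.*

**Proof.** Along some sequence $t=t_m\downarrow0$ we have $g(\bar y)\le g(\bar y+td+t^2w)+o(t^2)$. For $0<\theta<1$, convexity gives

$$\begin{aligned}g(\bar y+td+t^2w)&\le(1-\theta)\,g\Big(\bar y+\frac{td}{1-\theta}\Big)+\theta\, g\Big(\bar y+\frac{t^2w}{\theta}\Big)\\&=g(\bar y)+tg'(\bar y;d)+\frac{t^2}{1-\theta}\,\Delta\Big(\frac t{1-\theta}\Big)+t^2g'(\bar y;w)+o(t^2).\end{aligned}$$

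As $g'(\bar y;d)\le0$, the claim follows on letting $m\to\infty$ and then $\theta\to0$. If $U$ is polyhedral, then $\bar x+th+t^2v\in U$ for all small $t>0$, so the sequence $(t_m)$ is at our disposal. □

Since $\kappa^+_g(0,\cdot)=0$, this proves (2) when $\bar y=0$.

**Proposition 3.2.** *Let $g(\bar y)>0$.*

(a) *Condition (2) is necessary in all problems (1) with $F(\bar x)=\bar y$ if and only if $\kappa_g^+(\bar y,\cdot)=0$.*

(b) *It is necessary in all such problems with polyhedral $U$ if and only if $\kappa_g^-(\bar y,\cdot)=0$. Otherwise it fails for $X=\mathbb R$, $U=[0,\infty)$ and a polynomial $F$.*

**Proof.** Sufficiency follows from Proposition 3.1. Suppose that the relevant curvature is positive in the direction $d$, and put $s=g'(\bar y;d)/g(\bar y)$. By homogeneity,

$$g(\bar y+t(d-s\bar y))=g(\bar y)+\frac{t^2}{1-st}\,\Delta\Big(\frac t{1-st}\Big). \tag{3}$$

Replacing $d$ by $d-s\bar y$, we may therefore assume that $g'(\bar y;d)=0$. Then for some $c>0$ the inequality $g(\bar y+td)\ge(1+2ct^2)g(\bar y)$ holds along a sequence $t_m\downarrow0$ in case (a), and for all small $t>0$ in case (b).

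Take $U=\{0,t_1,t_2,\dots\}$ or $U=[0,\infty)$ respectively, and set $F(x)=(1-cx^2)(\bar y+xd)$. Then zero is a strict local solution. For $h=1$ and $v=0$ the left side of (2) is $-2cg(\bar y)<0$. □

We say that a continuous sublinear $g$ is *flat* if $\kappa^-_g(y,d)=0$ for all $d$ and all $y$ with $g(y)>0$. By (3) and scaling, $g$ is not flat precisely when there are $y$ and $d$ such that

$$g(y)=1,\qquad g'(y;d)=0,\qquad g(y+td)\ge1+t^2\ \text{ for all small } t\ge0. \tag{4}$$

A polyhedral norm is piecewise affine on every line. Hence its upper curvature vanishes, and (2) holds for it with an arbitrary $U$. Flatness is a much weaker property.

**Example 3.3.** *There is a flat strictly convex norm on $\mathbb R^2$.*

Take linear forms $\ell_n$ of Euclidean norm one whose kernels are distinct and dense among the lines through zero. Let $\delta_n$ be the smallest angle between two of the first $n+1$ kernels, and put $g=\sum_{n\ge1}2^{-n}\delta_n|\ell_n|$. This norm is strictly convex, because any segment not collinear with zero crosses one of the kernels.

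If $y$ and $d$ are linearly dependent, then $\Delta(t)=0$ for small $t$. Otherwise let $t_n$ be the value of $t$, if any, for which $\ell_n(y+td)=0$. Then

$$\Delta(t)\le\frac{2|d|}{t}\sum_{0<t_n<t}2^{-n}\delta_n .$$

For large $N$ let $t$ be the smallest positive number among $t_1,\dots,t_N$, and let $m>N$ be the first index with $0<t_m<t$. The polar angle of $y+td$ is a Lipschitz function of $t$. Hence $t\ge t-t_m\ge c\delta_m$, with $c>0$ depending only on $y$ and $d$. It follows that $\Delta(t)\le 4|d|2^{-N}/c$. As $t\to0$ when $N\to\infty$, we get $\kappa_g^-(y,d)=0$. □

## 4. Flat functions – local structure

The next theorem shows that the example cannot be repeated in higher dimensions.

**Theorem 4.1.** *Let $f$ be a convex Lipschitz function on a Banach space $X$, and let $\Omega$ be an open convex set on which $f$ is not affine. Assume that $\kappa^-_f(y,d)=0$ for all $y\in\Omega$ and $d\in X$. Then $\Omega$ contains a set*

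$$\Sigma_0=\{y_0+z+\theta(z)d_0:\ z\in Z,\ \|z\|<r\},$$

*where $r>0$, $Z$ is a closed linear hyperplane not containing $d_0$, and $\theta$ is Lipschitz, with the following properties: $f$ is not Gâteaux differentiable at any point of $\Sigma_0$, and $f$ is affine on the convex hull of $\Sigma_0$.*

**Proof.** Put $a(y,d)=-f'(y;-d)$ and $b(y,d)=f'(y;d)$. These are the left and right slopes of $f$ along $d$. The first is lower semicontinuous and the second is upper semicontinuous. Suppose that $y\in\Omega$, $c>0$, and $t\mapsto f(y+td)-st-ct^2$ has a local minimum at zero. Then $a\le s\le b$, and in fact $s<b$ because $\kappa_f^-(y,d)=0$.

*Step 1: kinks of a fixed size.* Take a segment in $\Omega$ on which $f$ is not affine. Subtract from $f$ a quadratic polynomial that agrees with $f$ at the ends and has a small positive leading coefficient. The difference attains its minimum at an interior point, and there $a<b$.

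Let $\mathcal C$ be the set of $(y,d)\in\Omega\times X$ such that, for some $c>1$,

$$f(y+td)\ge f(y)+t\,a(y,d)+ct^2,\qquad 0\le t\le1 .$$

It contains every pair with $b-a>1$, so it is nonempty (rescale $d$). On the closure of $\mathcal C$ in $\Omega\times X$ the inequality holds with $c=1$. Hence $b-a>0$ on this closure. The sets $\{b-a\ge1/n\}$ are closed. By Baire's theorem there are $\delta>0$, an open set $W\subset\Omega\times X$ and a pair $(y_0,d_0)\in\mathcal C\cap W$ such that

$$b-a\ge\delta\quad\text{on }\mathcal C\cap W. \tag{5}$$

Subtracting a linear function from $f$, we may assume that $a(y_0,d_0)=0$. On $[0,1]$ the difference $f(y_0+td_0)-f(y_0)$ majorizes both $\delta t$ and $c_0t^2$ for some $c_0>1$. Taking a convex combination, we find $c\in(1,2]$ and $\eta\in(0,\delta/10)$ such that

$$f(y_0+td_0)-f(y_0)\ge2\eta t+ct^2,\qquad0\le t\le1. \tag{6}$$

Put $\rho=\min\{1/2,\eta/8\}$. Shrink $W$ so that, for all $(y,d)\in W$, we have $a(y,d)>-\eta$ and $f(y+td)-f(y)\ge\eta t+ct^2$ for $t\in[\rho,1]$. We then have the following property.

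(∗) Let $(y,d)\in W$ and $s\le\eta$. Suppose that $t=0$ minimizes $f(y+td)-st-ct^2$ on $[-\rho',\rho]$ for some $\rho'>0$. Then $a(y,d)\le\eta$ and $b(y,d)>\delta-\eta$.

Indeed, $a\le s\le\eta$, so $(y,d)\in\mathcal C$ and (5) applies.

*Step 2: the hypersurface.* Consider $f(y+td)-\eta t/2-ct^2$ on $[-\rho,2\rho]$. For $(y,d)=(y_0,d_0)$ its only minimizer is zero, by (6) and because $c\rho\le\eta/4$. So its minimizers $t^*$ tend to zero as $(y,d)\to(y_0,d_0)$.

Apply (∗) at $y+t^*d$ with $s=\eta/2+2ct^*$. We see that there are open balls $B$ and $D$ about $y_0$ and $d_0$ with the following property. For $(y,d)\in B\times D$, the line $y+\mathbb Rd$ contains a point at which the slope jumps from at most $\eta$ to more than $\delta-\eta$. This point tends to $y_0$ as $(y,d)\to(y_0,d_0)$. By monotonicity of the slopes, neither $a$ nor $b$ takes values in $(\eta,\delta-\eta]$ on $B\times D$.

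Let the radius of $D$ be $8\gamma$. Take $\gamma<\|d_0\|$ so small that $a(y,\cdot)$ and $b(y,\cdot)$ oscillate on $D$ by less than $\delta-2\eta$. Then, for $y\in B$, the validity of $a(y,d)\le\eta$ or of $b(y,d)\le\eta$ does not depend on $d\in D$. Neither does the set

$$\Sigma=\{y\in B:\ a(y,d)\le\eta<b(y,d)\}.$$

A line with direction in $D$ meets $\Sigma$ at most once. Fix a closed linear hyperplane $Z$ not containing $d_0$. For small $z\in Z$ there is a unique point $y_0+z+\theta(z)d_0$ in $\Sigma$. Since no chord of $\Sigma$ has direction in $D$, we have $|\theta(z)-\theta(z')|\le\|z-z'\|/(8\gamma)$. This defines $\Sigma_0$, with $r$ small. Clearly $f$ is not differentiable at points of $\Sigma$.

*Step 3: an upper estimate.* Below, $y\in\Sigma$ is close to $y_0$ and $\tau>0$ is small, uniformly in $y$ and $d$. We claim that

$$0\le f(y-\tau d)-f(y)+\tau a(y,d)\le2\tau^2,\qquad d\in D. \tag{7}$$

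The left inequality is convexity. If the right one fails, there is $s<a(y,d)$ such that $\psi(t)=f(y+td)-st-ct^2$ satisfies $\psi(-\tau)>\psi(0)$. The left derivative of $\psi$ at zero is positive. Also $\psi\ge\psi(0)$ on $[0,\rho]$, because $b(y,d)-s>\delta-2\eta>c\rho$.

So $\psi$ attains its minimum over $[-\tau,\rho]$ at some $t^*\in(-\tau,0)$. By (∗), applied with the slope $s+2ct^*$, we get $b(y+t^*d,d)>\delta-\eta$. But $b(y+t^*d,d)\le a(y,d)\le\eta$, a contradiction.

*Step 4: the one-sided gradient is Lipschitz on $\Sigma_0$.* Let $x=y-\tau d_0$ and $\|d-d_0\|<4\gamma$. We have

$$x+\tfrac\tau2d=y-\tfrac\tau2(2d_0-d),\qquad x+2\tau d=y+\tau(2d-d_0),$$

and both $2d_0-d$ and $2d-d_0$ lie in $D$. Hence $b\le\eta$ at the first point and $a>\eta$ at the second. So $x+\tau'd\in\Sigma$ for some $\tau'\in(\tau/2,2\tau)$. Applying (7) at this point, we obtain

$$f(x+\tfrac\tau2d)+f(x-\tfrac\tau2d)-2f(x)\le2(3\tau/2)^2+2(5\tau/2)^2=17\tau^2.$$

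Let $x^*\in\partial f(x)$. The nonnegative convex function $f(x+h)-f(x)-\langle x^*,h\rangle$ is thus at most $17\tau^2$ at all the points $h=\pm\frac\tau2d$. Their convex hull contains the ball $\|h\|<2\gamma\tau$. Therefore every subgradient of $f$ at a point within $\gamma\tau$ of $x$ lies within $17\tau/\gamma$ of $x^*$.

Apply this with $\tau$ replaced by $(1-\gamma/\|d_0\|)^j\tau$, $j=0,1,\dots$, and sum the geometric series. It follows that the subgradients at $y-\tau d_0$ converge in norm, as $\tau\to0$, to some $p(y)\in\partial f(y)$. Moreover, for a constant $M$ independent of $y$ and $\tau$,

$$\|x'^*-p(y)\|\le M\tau\quad\text{whenever } x'^*\in\partial f(x'),\ \ \|x'-(y-\tau d_0)\|\le\gamma\tau. \tag{8}$$

Taking $x'=y-\tau d$, we get $a(y,d)=\langle p(y),d\rangle$ for $\|d-d_0\|\le\gamma$. Taking $x'=y'-\tau d_0$ with $y'\in\Sigma_0$ and $\tau=\|y-y'\|/\gamma$, we get $\|p(y)-p(y')\|\le2M\|y-y'\|/\gamma$.

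*Step 5: $p$ is constant on $\Sigma_0$.* Let $u\mapsto y_u\in\Sigma_0$ be the Lipschitz curve lying over a segment in $Z$. Fix $d$ with $\|d-d_0\|\le\gamma$, and put $p_u=p(y_u)$ and $\alpha(u)=\langle p_u,d\rangle$. Suppose that the Lipschitz function $\alpha$ is not constant. Then $\alpha'(w)\ne0$ at some interior point $w$.

The subgradient inequalities at $y_u$ and $y_w$ give, with some $M'>0$,

$$\begin{aligned}f(y_w-td)-f(y_w)+t\alpha(w)&\ge t(\alpha(w)-\alpha(u))-\langle p_u-p_w,y_u-y_w\rangle\\&\ge t(\alpha(w)-\alpha(u))-M'(u-w)^2.\end{aligned}$$

For $u=w-t\alpha'(w)/(2M')$ the right side is $t^2\alpha'(w)^2/(4M')+o(t^2)$. Since $f'(y_w;-d)=-\alpha(w)$, this means that $\kappa_f^-(y_w,-d)>0$, contrary to the assumption.

Thus $p$ is constant on $\Sigma_0$. All points of $\Sigma_0$, and hence of its convex hull, minimize the convex function $f-\langle p,\cdot\rangle$. □

**Corollary 4.2.** *Let $f$ be a convex Lipschitz function on $\mathbb R^2$ which is strictly convex on a nonempty open convex set. Then $\kappa^-_f(y,d)>0$ for some $y$ in this set and some $d$. In particular, in dimension at least three the Minkowski functional of a bounded strictly convex body with zero in its interior is never flat.*

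For the second statement, restrict the functional to an affine plane that misses the origin.

## 5. Flat functions – main theorem

We shall assume that $g$ is nondegenerate:

(H$_3$) there is $c>0$ such that $g(y)+g(-y)\ge c\|y\|$ for all $y$.

This holds for every equivalent norm. Next we introduce a property of the space. For $H\subset Y$ write $H(r)=\{h\in H: r\le\|h\|\le2r\}$.

(W) There is a set $H\subset Y$ containing zero such that

- (i) zero is in the weak closure of $H(r)$ for every $r\in(0,1/2]$;
- (ii) for every $h\in H$ there is a weak neighborhood $V$ of zero with $h+(H\cap V)\subset H$;
- (iii) if all finite subsums of $\sum e_i$ belong to $H$ and have norm at most one, then $\|e_i\|\to0$.

By Proposition 2.2(a), an infinite dimensional space without $c_0$ satisfies (W) with $H=Y$.

**Theorem 5.1.** *Assume (H$_1$) and (H$_3$). Suppose that $Y$ is not Asplund, or that some closed subspace of $Y$ satisfies (W). Then there are $y$ and $d$ for which (4) holds. Consequently (2) fails in a problem with $X=\mathbb R$ and $U=[0,\infty)$. In particular, a space that carries a flat function satisfying (H$_3$) is Asplund and $c_0$-saturated.*

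Let $L$ be the Lipschitz constant of $g$. We treat the two cases separately. In the first one, as in [6], we work with the points of Gâteaux differentiability.

**Proof in the non-Asplund case.** By Proposition 2.2(c), it suffices to show that if $Y$ is separable and $g$ is flat, then $Y^*$ is separable. Let $G$ be the set of $y$ with $g(y)>0$ at which $\partial g(y)$ is a singleton $\{\nabla g(y)\}$.

We first show that $\nabla g$ is norm continuous on $G$. Suppose that $y_j\to y$ in $G$, while $u_j=\nabla g(y_j)-\nabla g(y)$ satisfies $\|u_j\|>\varepsilon$ for all $j$. We have $\|u_j\|\le2L$, $u_j\to0$ weak*, and $\beta_j=g(y)-\langle\nabla g(y_j),y\rangle\to0$.

Choose unit vectors $e_j$ with $\langle u_j,e_j\rangle>\varepsilon$, and $q\in(0,1/2)$ with $16Lq\le\varepsilon$. Passing to a subsequence, we may assume that

$$\Big|\Big\langle u_j,\sum_{i<j}q^ie_i\Big\rangle\Big|\le\varepsilon q^j/4,\qquad\beta_j\le q^{4(j+1)}.$$

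Then $d=\sum q^je_j$ satisfies $\langle u_j,d\rangle\ge\varepsilon q^j/2$. For $q^{2(j+1)}\le t\le q^{2j}$ we obtain

$$g(y+td)-g(y)-tg'(y;d)\ge t\langle u_j,d\rangle-\beta_j\ge\tfrac\varepsilon2t^{3/2}-t^2 .$$

So $\kappa_g^-(y,d)=\infty$, a contradiction. Hence $\nabla g(G)$ is norm separable.

Let $(v_i)$ be dense in the unit sphere of $Y$, and let $(v_i^*)$ be a sequence of norm one functionals that separates points. Set

$$K=\Big\{\sum\theta_i2^{-i}v_i:|\theta_i|\le1\Big\},\qquad \mu(x)=\sum2^{-i}|\langle v_i^*,x\rangle|,\qquad s(y^*)=\max_{k\in K}\langle y^*,k\rangle.$$

By (H$_3$), the formula

$$N(x)=\max_{\pm,\ k\in K}g(\pm x+\mu(x)k)=\sup_{y^*\in\partial g(0)}\big(|\langle y^*,x\rangle|+s(y^*)\mu(x)\big)$$

defines an equivalent norm. Let $x\neq0$, and let the maximum be attained at $y=\pm x+\mu(x)\sum\theta_i2^{-i}v_i$.

Every $y^*\in\partial g(y)$ attains its maximum over $\pm x+\mu(x)K$ at $y$. So $\theta_i=\operatorname{sign}\langle y^*,v_i\rangle$ whenever $\langle y^*,v_i\rangle\ne0$. By density, two elements of $\partial g(y)$ never take values of opposite signs, and hence they are proportional. Both equal $g(y)>0$ at $y$, so they coincide. Thus $y\in G$.

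With $y^*=\nabla g(y)$, the functional $\pm y^*+s(y^*)\sum2^{-i}\operatorname{sign}\langle v_i^*,x\rangle\, v_i^*$ is majorized by $N$ and equals $N(x)$ at $x$. It belongs to the separable space spanned by $\nabla g(G)$ and the $v_i^*$. Proposition 2.2(b) completes the proof. □

In the second case we may assume that $Y$ itself satisfies (W). We shall build a square to which Corollary 4.2 applies. The tool is a weakly null version of the types of Krivine and Maurey [10].

Put $g_h(z,\lambda)=g(z+\lambda h)$. By Ascoli's theorem, the functions $g_h$ with $\|h\|\le1$ form a relatively compact set for uniform convergence on compact subsets of $Y\times\mathbb R$. From now on $C$ is a compact subset of $Y\times\mathbb R$, $V$ is a weak neighborhood of zero, and $0<r\le1/2$. Define

$$T(r)=\bigcap_V\operatorname{cl}\{g_h: h\in H(r)\cap V\}.$$

This set is compact, and it is nonempty by (i). Every $\sigma\in T(r)$ is convex and Lipschitz. By Proposition 2.1, $\sigma(z,\lambda)\ge g(z)=\sigma(z,0)$. Hence $\sigma(z,\cdot)$ is monotone on each half-line, and

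$$0\le\sigma(z,\lambda)-g(z)\le\tfrac12\big(\sigma(z,2\lambda)-g(z)\big). \tag{9}$$

The first lemma says that a long walk with small steps can be arranged so that, wherever it has raised $g$ noticeably, a further small step still raises $g$.

**Lemma 5.2.** *Let $0<s\le r/2$ and $\tau\in T(s)$. For any $C$, $V$ and $\varepsilon>0$ there is $k\in H(r)\cap V$ such that, for $(z,\lambda)\in C$,*

$$g(z+\lambda k)\ge g(z)+\varepsilon\ \Longrightarrow\ \tau(z+\lambda k,2\lambda)>g(z+\lambda k). \tag{10}$$

**Proof.** We may take $V$ convex. Put $\varepsilon_i=4^{-i-1}\varepsilon$. Choose $e_i\in H(s)\cap2^{-i}V$ inductively, using (ii), Proposition 2.1 and the definition of $T(s)$. We require that, for every subsum $u$ of $e_1,\dots,e_{i-1}$ (including zero), $u+e_i\in H$ and

$$g(z'+\lambda e_i)\le\tau(z',\lambda)+\varepsilon_i,\qquad\tau(z'+\lambda e_i,2\lambda)\ge\tau(z',2\lambda)-\varepsilon_i,$$

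where $z'=z+\lambda u$ and $(z,\lambda)\in C$.

By (iii), some finite subsum has norm greater than one. Add its terms in increasing order of indices, and stop as soon as the norm is at least $r$. This gives partial sums $0=k_0,k_1,\dots,k_m=k$ with $k\in H(r)\cap V$.

Fix $(z,\lambda)\in C$. Put $g_j=g(z+\lambda k_j)$ and $D_j=\tau(z+\lambda k_j,2\lambda)-g_j\ge0$. The term added to $k_j$ has index at least $j+1$. So by (9),

$$g_{j+1}\le g_j+D_j/2+\varepsilon_{j+1},\qquad g_{j+1}+D_{j+1}\ge g_j+D_j-\varepsilon_{j+1}.$$

Therefore $2^{j+1}D_{j+1}\ge2^jD_j-2^{-j}\varepsilon/4$. If $D_m=0$, it follows that $2^jD_j\le\varepsilon/2$ for all $j\le m$. Then $g_m-g_0\le\varepsilon/2+\sum\varepsilon_i<\varepsilon$, which proves (10). □

We need a family of types that reproduces itself under this operation.

**Lemma 5.3.** *There are nonempty closed sets $\mathcal D(r)\subset T(r)$, $0<r\le1/2$, with the following property. For any $\sigma\in\mathcal D(r)$ and any $C$, $V$, $\varepsilon>0$, there are $k\in H(r)\cap V$, $s<\varepsilon$ and $\tau\in\mathcal D(s)$ such that $|g_k-\sigma|<\varepsilon$ on $C$ and (10) holds.*

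**Proof.** Let $\mathcal D$ be any family of nonempty closed sets $\mathcal D(r)\subset T(r)$. Given $C,V,\varepsilon$, consider the closure of the set of all $g_k$ such that $k\in H(r)\cap V$ satisfies (10) for some $s<\varepsilon$ and $\tau\in\mathcal D(s)$. Let $\mathcal D'(r)$ be the intersection of these closures over all $C,V,\varepsilon$.

The closures are compact and directed downward, and they are nonempty by Lemma 5.2. So $\mathcal D'(r)$ is a nonempty closed subset of $T(r)$. The operation $\mathcal D\mapsto\mathcal D'$ preserves inclusions, and $T'\subset T$.

By compactness and Zorn's lemma, there is a minimal family with $\mathcal D'\subset\mathcal D$. As $\mathcal D''\subset\mathcal D'$, minimality gives $\mathcal D'=\mathcal D$. This is the required property. □

Fix this family. A *list* $\mathcal L$ is a finite, possibly empty, collection of pairs $(\sigma_i,\lambda_i)$ with $\sigma_i\in\mathcal D(r_i)$ and $\lambda_i\in\mathbb R$. Its *cost* is $\sum2r_i|\lambda_i|$. It *lifts* a point $z$ if $\sigma_i(z,\lambda_i)>g(z)$ for some $i$. For compact $Q\subset Y$, let $\varrho(Q)$ be the infimum of the costs of lists that lift every point of $Q$.

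**Lemma 5.4.** *Let $\sigma\in\mathcal D(r)$. Suppose that for every $(z,\lambda)\in C$ either $\sigma(z,\lambda)>g(z)$ or the list $\mathcal L$ lifts $z$. Then for any $V$ and $\varepsilon>0$ there are $k\in V$ and a list $\mathcal L'$ of cost less than $\varepsilon$ such that $\|k\|\le2r$, $|g_k-\sigma|<\varepsilon$ on $C$, and $\mathcal L\cup\mathcal L'$ lifts $z+\lambda k$ for all $(z,\lambda)\in C$.*

**Proof.** Let $\varphi$ be the maximum of $g$ and the functions $\sigma_i(\cdot,\lambda_i)$ from $\mathcal L$. By compactness there is $\eta>0$ such that $\max\{\sigma(z,\lambda),\varphi(z)\}\ge g(z)+3\eta$ on $C$. Shrink $V$ so that $\varphi(z+\lambda h)\ge\varphi(z)-\eta$ for $(z,\lambda)\in C$ and $h\in V$.

Let $\mu\ge1$ bound $|\lambda|$ on $C$. Take $k,s,\tau$ from Lemma 5.3, with $\min\{\eta,\varepsilon/(8\mu)\}$ in place of $\varepsilon$. The list $\mathcal L'=\{(\tau,2\mu),(\tau,-2\mu)\}$ has cost $8s\mu<\varepsilon$.

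Let $(z,\lambda)\in C$. If $g(z+\lambda k)\ge g(z)+\eta$, then $\mathcal L'$ lifts $z+\lambda k$, by (10) and monotonicity. Otherwise $\sigma(z,\lambda)<g(z)+2\eta$, and so $\varphi(z)\ge g(z)+3\eta$. Then $\varphi(z+\lambda k)\ge g(z)+2\eta>g(z+\lambda k)$, that is, $\mathcal L$ lifts $z+\lambda k$. □

Let $S=[0,1]^2$. For affine mappings on $\mathbb R^2$, $\|\cdot\|_S$ denotes the supremum norm on $S$. In the next lemma it is essential that $\beta$ is chosen before $\varepsilon$.

**Lemma 5.5.** *Let $A:\mathbb R^2\to Y$ and $\xi:\mathbb R^2\to\mathbb R$ be affine, and let $\varrho(A(S))<\alpha$. Then there is $\beta>0$ with the following property. For every $\varepsilon>0$ there is an affine $A'$ such that $\|A'-A\|_S\le\alpha(1+2\|\xi\|_S)$, $\varrho(A'(S))<\varepsilon$, and*

$$g(A'p)+g(A'q)-2g\big(A'\tfrac{p+q}2\big)\ge\beta\quad\text{if } p,q\in S,\ \xi(p)=-1,\ \xi(q)=1. \tag{11}$$

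**Proof.** Let the list $(\sigma_i,\lambda_i)$, $1\le i\le n$, have cost less than $\alpha$ and lift $A(S)$. Put $\Phi(z)=\max_i\sigma_i(z,2\lambda_i)$ and $E=\Phi-g$. Then $E\ge\nu>0$ on $A(S)$. Set $\beta=2^{-n-1}\nu$.

We apply Lemma 5.4 $2n$ times, with a small tolerance $\omega$ in place of $\varepsilon$. Each time we use Proposition 2.1 to choose $V$ so that none of the functions $g$ and $\sigma_j(\cdot,2\lambda_j)$ drops by more than $\omega$ in passing from $z$ to $z+\lambda k$, $(z,\lambda)\in C$.

First put $A_0=A$ and $A_i=A_{i-1}+\lambda_ik_i$ for $i=1,\dots,n$. Here $k_i$ is given by the lemma for $\sigma_i$ and $C=A_{i-1}(S)\times\{\lambda_i\}$. The list $\mathcal L$ consists of the original pairs with indices greater than $i$ and of all lists $\mathcal L'$ obtained so far. After $n$ steps, $A_n(S)$ is lifted by a list of cost less than $n\omega$.

By (9), $g(A_ix)\le g(A_{i-1}x)+E(A_{i-1}x)/2+\omega$ for $x\in S$. Hence $E(A_ix)\ge E(A_{i-1}x)/2-2\omega$, and

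$$E\ge2\beta-4\omega\quad\text{on } A_n(S).$$

Next put $B_0=A_n$ and $B_ix=B_{i-1}x+2\lambda_i\xi(x)k_i'$. Here $k_i'$ is given by the lemma for $\sigma_i$ and $C=\{(B_{i-1}x,2\lambda_i\xi(x)):x\in S\}$. Now $\mathcal L$ is the union of all lists $\mathcal L'$ obtained so far, and it lifts $B_{i-1}(S)$. The mapping $A'=B_n$ satisfies the required distance estimate, and $\varrho(A'(S))<2n\omega$.

Let $p,q$ be as in (11). At their midpoint $\xi$ vanishes, so $A'$ agrees with $B_0$ there. We also have $g(A'p)\ge g(B_0p)-n\omega$. Finally, follow $\sigma_i(\cdot,2\lambda_i)$ during the first $i-1$ steps, use $|g_{k_i'}-\sigma_i|<\omega$ at step $i$, and follow $g$ afterwards. This gives $g(A'q)\ge\sigma_i(B_0q,2\lambda_i)-n\omega$ for every $i$, that is,

$$g(A'q)\ge g(B_0q)+E(B_0q)-n\omega .$$

As $g\circ B_0$ is convex, the left side of (11) is at least $2\beta-(2n+4)\omega$. It remains to take $\omega$ small. □

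**Proof of Theorem 5.1 under (W).** Take $\sigma\in\mathcal D(1/2)$. By (H$_3$), $\sigma(0,1)+\sigma(0,-1)\ge c/2$. So $\sigma(0,\lambda)=2\beta_0>0$ for $\lambda=1$ or $\lambda=-1$. Lemma 5.4 with $C=\{(0,\lambda)\}$ and the empty list gives points $z$ with $g(z)>\beta_0$ and $\varrho(\{z\})$ arbitrarily small.

Let $\xi_1,\xi_2,\dots$ be the affine functions on $\mathbb R^2$ with rational coefficients. Let $A^0$ be the constant mapping equal to such a point $z$. Obtain $A^j$ and $\beta_j$ from $A^{j-1}$ and $\xi_j$ by Lemma 5.5. Since $\beta_j$ is known before $A^j$ is chosen, we can arrange that $\varrho(A^j(S))<\varepsilon_j$, where

$$L\varepsilon_j(1+2\|\xi_{j+1}\|_S)\le2^{-j-4}\min\{\beta_0,\dots,\beta_j\},\qquad j\ge0 .$$

At the next step we take $\alpha=\varepsilon_j$. Then the $A^j$ converge to an affine mapping $A$ with $L\|A-A^j\|_S\le\beta_j/8$ for all $j$.

Hence $f=g\circ A$ is positive on $S$, and $A$ satisfies (11) with $\xi_j$ and $\beta_j/2$ for every $j\ge1$. Every nondegenerate segment in $S$ contains a subsegment on whose ends some $\xi_j$ equals $-1$ and $1$. So $f$ is strictly convex on $S$.

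By Corollary 4.2, $f$ has positive lower curvature at some point of $S$ and in some direction. Therefore $g$ is not flat. This gives (4), and Proposition 3.2(b) gives the statement about (2). □

**Corollary 5.6.** *Let $K$ be a compact metric space. The following are equivalent:*

(a) *$C(K)$ has an equivalent norm $g$ for which (2) is necessary in all problems (1);*

(b) *$C(K)$ has an equivalent norm $g$ for which (2) is necessary in all problems (1) on a half-line;*

(c) *$K$ is countable.*

**Proof.** If $K$ is uncountable, then $C(K)$ is not Asplund, and (b) fails by Theorem 5.1. If $K$ is countable, the norm of every function is attained at one of the countably many functionals $\pm\delta_t$. By a theorem of Fonf (see [11, Theorem 2]), a separable space with this property has an equivalent polyhedral norm. So (c) implies (a), and (a) trivially implies (b). □

The two necessary conditions at the end of Theorem 5.1 are not sufficient.

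**Example 5.7.** Let $M$ be a nondegenerate Orlicz function, and suppose that there are $t_n\downarrow0$ with $\sup_nM(\lambda t_n)/M(t_n)<\infty$ for every $\lambda>0$. Leung proved that the Orlicz sequence space $h_M$ then has no equivalent polyhedral norm. He also constructed such an $M$ for which $h_M$ is $c_0$-saturated and has separable dual [11, Theorems 5 and 8]. We claim that the conclusion of Theorem 5.1 holds in $h_M$.

We may assume that the dual is separable. Then the unconditional unit vector basis $(u_i)$ is shrinking [12, Theorem 1.c.9], so bounded block sequences are weakly null. Following the idea of Leung's proof, choose $s_i\in\{t_1,t_2,\dots\}$ with $s_i\to0$ and $\sum M(s_i)=\infty$. Let $H$ consist of the finite subsums of $\sum s_iu_i$.

The partial sums of any tail of this series eventually exceed one in norm, and the terms tend to zero. This gives (i). For $h=\sum_{i\in I}s_iu_i$, (ii) holds with $V=\{y:|y_i|<s_i,\ i\in I\}$.

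In (iii), the supports $I_j$ of the $e_j$ must be disjoint, and $\sum_j\sum_{i\in I_j}M(s_i)\le1$. Hence $\sum_{i\in I_j}M(\lambda s_i)\to0$ for every $\lambda>0$, which means that $\|e_j\|\to0$. Thus $h_M$ satisfies (W). □

## 6. A mathematical programming problem

For a constraint $G(x)\in B$, the classical second order condition requires that, for each critical direction, the second derivative of the Lagrangian be nonnegative for some multiplier. Our results show that in many spaces no bounded convex body $B$ can guarantee this, even if $G$ is affine.

**Theorem 6.1.** *Let $B\subset Y$ be a bounded closed convex set with zero in its interior. Assume that $Y$ is as in Theorem 5.1, or that $\dim Y\ge3$ and $B$ is strictly convex. Then there are $y,d\in Y$ such that the origin is a strict local solution of the problem*

$$\text{minimize } u-t^2/2,\quad\text{s.t. } (1-u)y+td\in B,\ \ t\ge0,\qquad (t,u)\in\mathbb R^2 .$$

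*The Slater condition holds and the direction $(1,0)$ is critical. For every Lagrange multiplier, the second derivative of the Lagrangian in this direction equals $-1$.*

**Proof.** Let $g$ be the Minkowski functional of $B$. By Theorem 5.1 or Corollary 4.2 there are $y$ and $d$ satisfying (4). For feasible $(t,u)$ close to zero,

$$1\ge(1-u)\,g\Big(y+\frac{td}{1-u}\Big)\ge1-u+\frac{t^2}{1-u}.$$

Hence $u\ge0$, and then $u\ge t^2$. So the cost is at least $u/2$, which is positive except at the origin.

The Slater condition holds at $u=1$ and small $t>0$. The direction $(1,0)$ is critical because $g'(y;d)=0$. Finally, the constraints are affine, so the Lagrangian has the same second derivative as the cost. □

**Remark 6.2.** Two questions remain open. First, the curvature in (4) is one-sided, and this is why the constraint $t\ge0$ appears. I do not know whether the problem in Theorem 5.1 can always be taken with $U=X$. Second, Corollary 5.6 and Example 5.7 suggest asking whether every separable space with an equivalent flat norm also has an equivalent polyhedral norm. By Example 3.3, the flat norm itself need not be polyhedral. □
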